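\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Hard-Label Cryptanalytic Extraction of Neural Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Hard-Label Cryptanalytic Extraction}
\institute{}
\maketitle

\begin{abstract}
A neural network that reveals only its predicted class can still reveal its parameters. At ASIACRYPT 2024, Chen et al.\ showed that a ReLU network with $n$ hidden neurons and a scalar output can be extracted, up to a positive factor, from $n+1$ suitable decision boundary points. Their proof guesses a sign in each layer and follows explicit formulas for the extracted parameters through the network.

We prove their result without the guesses and without the formulas. When the activation pattern is frozen, each neuron can be rescaled by any nonzero number, positive or negative. These $n+1$ rescalings absorb the $n+1$ unknown factors of the observed normal vectors, and the signs can be read off at the end. The same few lines cover every family of activation patterns that Chen et al.\ allow. The query complexity is unchanged, and the bound on the computation drops by a factor of $2^k$ for $k$ hidden layers.
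\end{abstract}

\section{Introduction}

In model extraction, an adversary queries a neural network $f_\theta$ and tries to reconstruct the secret parameters $\theta$. For ReLU networks that return their raw output, a series of attacks recovers a network computing the same function~\cite{JCB20,RK20,CJM20,CCH24}.

\paragraph{\textup{\textbf{Hard-Label Extraction.}}}
Chen, Dong, Guo, Shen, Wang and Wang~\cite{CDG24} gave the first such attack for an oracle that only tells whether $f_\theta(x)>0$. It produces a network computing $c\,f_\theta$ for a constant $c>0$. For each neuron, it uses a decision boundary point at which that neuron is the only active one in its layer.

The proof~\cite[Sect.~5 and App.~A]{CDG24} has four main parts. It shows that certain unknown signs agree within each layer, so that one guess per layer suffices. It derives a closed formula for the extracted weights by induction. It states a second formula for the biases. Finally, it uses both formulas to compare the two networks on every activation pattern.

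\paragraph{\textup{\textbf{Later Attacks.}}}
At EUROCRYPT 2025, Carlini et al.~\cite{CCH25} reached much larger networks by locating the bends of the decision boundary. Ito et al.~\cite{IMT25} examined the assumptions of that attack, and its components were improved in~\cite{CTG26,IMT26,TCS26}. These attacks work under different assumptions and recover signs by statistical tests supported by experiments. They do not give another proof of the result of~\cite{CDG24}, and we know of none.

In all of these hard-label attacks, the signs of a layer are guessed or estimated before the next layer is treated. This suggests a question:
\begin{center}
\emph{Can all weights and biases be extracted before any sign is known?}
\end{center}

\subsection{Results and Techniques}

\subsubsection{Results.}
In the setting of~\cite{CDG24} they can, and most of the proof then becomes unnecessary. The main result of~\cite{CDG24} is not stated there as a numbered theorem. We state it in two parts.
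\begin{itemize}
\item Theorem~\ref{thm:main} is the idealized attack. From $n+1$ boundary points with suitable activation patterns, it returns a network computing exactly $c\,f_\theta$.
\item Theorem~\ref{thm:list} is the attack on a collection of points with unknown patterns. It returns a list containing that network. For $O(2^n)$ points, input dimension $d_0$ and search precision $\epsilon$, it makes $O(d_0 2^n\log(1/\epsilon))$ queries, as in~\cite{CDG24}. It solves $O(n2^{n^2+n})$ linear systems, against $O(n2^{n^2+n+k})$ there.
\end{itemize}

As in~\cite{CDG24}, the linear systems for the weights and biases must have unique solutions. This is used tacitly there. We state it explicitly, and Appendix~\ref{app:conditions} shows that it cannot be dropped. For the standard patterns, which are the ones treated in detail in~\cite{CDG24}, we prove that uniqueness of the biases is automatic.

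Our proof also covers the other patterns allowed in~\cite[Remark~2]{CDG24}. This matters for deep networks. Appendix~\ref{app:depth} shows that the standard patterns can all occur on the decision boundary only if $k\le 2$, while other families work at every depth.

\paragraph{\textup{\textbf{Techniques.}}}
We replace each ReLU by a fixed $0$-$1$ mask. A mask, unlike a ReLU, commutes with multiplication by a negative number. So we may rescale the victim, with signs, until each observed normal vector \emph{equals} the gradient of its neuron. The linear systems then return this rescaled victim, simply because it solves them. The sign of each neuron is evident afterwards, since we hold a point at which the neuron is active. This argument replaces all four parts of the original proof.

The choice of points and the two kinds of linear systems are due to Chen et al.~\cite{CDG24}. Recovering a normal vector by line searches goes back at least to Lowd and Meek~\cite{LM05}. Positive rescaling is a standard symmetry~\cite{RK20}. Rescaling by arbitrary nonzero numbers appears in the work of Armenta and Jodoin~\cite{AJ21}; see also~\cite{SG23}. Our contribution is to use it to postpone all signs to the end. No result from these papers is needed in the proofs.

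\subsubsection{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:concepts} fix the model and the notation. Section~\ref{sec:overview} describes the attack, and Section~\ref{sec:ideal} proves it correct. Section~\ref{sec:unknown} treats unknown patterns. The appendices discuss the hypotheses and are not used in the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Definitions and Notations}

\begin{definition}[$k$-Deep Neural Network~\cite{CJM20}]
Fix widths $d_0,\dots,d_k$ and $d_{k+1}=1$. The parameters $\theta$ are weights $A^{(i)}\in\R^{d_i\times d_{i-1}}$ and biases $b^{(i)}\in\R^{d_i}$ for $1\le i\le k+1$. They define
\[
f_\theta=f_{k+1}\circ\sigma\circ f_k\circ\cdots\circ\sigma\circ f_1,
\qquad f_i(h)=A^{(i)}h+b^{(i)},
\]
where $\sigma$ applies $t\mapsto\max(t,0)$ to each coordinate.
\end{definition}

We write $v=(i,j)$ for neuron $j$ of layer $i$, and $A^{(i)}_j$ for its row of weights. There are $n=d_1+\dots+d_k$ hidden neurons and one output neuron $o=(k+1,1)$. Unless stated otherwise, $v$ ranges over all $n+1$ of them. Gradients are row vectors, and $e_1,e_2,\dots$ are the standard basis vectors.

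\begin{definition}[Activation Pattern~\cite{CDG24}]
A \emph{pattern} $\cP$ declares each hidden neuron active or inactive. The output neuron always counts as active. In the pattern \emph{of an input} $x$, a hidden neuron is active if its value before $\sigma$ is positive.
\end{definition}

Let $I^{(i)}_{\cP}$ be the diagonal $0$-$1$ matrix marking the active neurons of layer $i$, and let $I^{(0)}_{\cP}$ be the identity.

\subsection{Adversarial Goals and Assumptions}

The oracle returns the label $1$ if $f_\theta(x)>0$, and $0$ otherwise. The goal is to find $\widehat\theta$ such that $f_{\widehat\theta}=c\,f_\theta$ on all of $\R^{d_0}$ for some $c>0$. We use the idealized model of~\cite{CDG24}.
\begin{itemize}
\item \textbf{Access.} The adversary knows the widths and may query any $x\in\R^{d_0}$.
\item \textbf{Exact arithmetic.} Computations with real numbers are exact.
\item \textbf{Searches.} Given two inputs with different labels, a binary search returns a zero of $f_\theta$ on the segment between them. It is treated as exact and charged $O(\log(1/\epsilon))$ queries.
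\end{itemize}
The adversary also fixes a small stride $s>0$.

\section{Auxiliary Concepts}\label{sec:concepts}

\subsection{Frozen Network}

\begin{definition}[Frozen Network]
For any parameters $\theta$, pattern $\cP$ and input $x$, put
\begin{equation}\label{eq:frozen}
y^{(0)}=x,\qquad
y^{(i)}=A^{(i)}I^{(i-1)}_{\cP}y^{(i-1)}+b^{(i)}\quad(1\le i\le k+1).
\end{equation}
The \emph{frozen value} of $v=(i,j)$ is $y_v(\theta,\cP,x)=y^{(i)}_j$.
\end{definition}

If $\cP$ is the pattern of $x$, these are the true values before $\sigma$, and $y_o=f_\theta(x)$. For fixed weights and pattern, $y_v$ is jointly linear in $x$ and the biases. Its gradient in $x$ is
\begin{equation}\label{eq:grad}
\nabla y_v(\theta,\cP)=A^{(i)}_jC^{(i-1)}_{\cP},\qquad
C^{(i-1)}_{\cP}=I^{(i-1)}_{\cP}A^{(i-1)}\cdots I^{(1)}_{\cP}A^{(1)},
\end{equation}
where $C^{(0)}_{\cP}$ is the identity.

\subsection{Signed Rescaling}

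Let $\lambda=(\lambda_v)$ consist of $n+1$ nonzero real numbers. Let $\Lambda_i$ be the diagonal matrix of those in layer $i$, and let $\Lambda_0$ be the identity. Denote by $\lambda\cdot\theta$ the parameters with weights $\Lambda_iA^{(i)}\Lambda_{i-1}^{-1}$ and biases $\Lambda_ib^{(i)}$. Successive rescalings multiply entrywise.

\begin{lemma}\label{lem:scale}
For all $v$, $\cP$ and $x$, we have $y_v(\lambda\cdot\theta,\cP,x)=\lambda_v\,y_v(\theta,\cP,x)$. If all $\lambda_v$ are positive, then also $f_{\lambda\cdot\theta}=\lambda_of_\theta$.
\end{lemma}
\begin{proof}
Diagonal matrices commute, so the vectors $\Lambda_iy^{(i)}$ satisfy~\eqref{eq:frozen} for $\lambda\cdot\theta$. Positive diagonal matrices also commute with $\sigma$, so in that case the same holds with $\sigma$ in place of the masks of the hidden layers. \qed
\end{proof}

\subsection{Decision Boundary Points and Isolating Families}

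\begin{definition}[Regular Point]
An input $x$ with pattern $\cP$ is a \emph{regular point} if $f_\theta(x)=0$, the pattern is constant within distance $s$ of $x$, and $\varGamma=\nabla y_o(\theta,\cP)$ is nonzero. Its \emph{normal} is $\gamma=\varGamma/|\varGamma_a|$, where $\varGamma_a$ is the first nonzero entry of $\varGamma$.
\end{definition}

These are the decision boundary points used in~\cite{CDG24}; see Sects.~3.2 and~6.2 there.

\begin{definition}[Isolating Family]
A family of $n+1$ patterns $(\cP_v)$ is \emph{isolating} if, in $\cP_v$, the neuron $v$ is the only active neuron of its layer. It is \emph{standard} if, moreover, all other layers are fully active in $\cP_v$ and $d_1,\dots,d_k\ge2$.
\end{definition}

The condition on the widths just says that the $n+1$ standard patterns are distinct.

\section{Overview of the Extraction Attack}\label{sec:overview}

The adversary chooses an isolating family $(\cP_v)$. Suppose for now that, for each $v$, it holds a regular point $x_v$ with pattern $\cP_v$.

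\paragraph{\textup{\textbf{Attack Process.}}}
The attack builds auxiliary parameters $\widetilde\theta$ and then corrects their signs.
\begin{itemize}
\item \textbf{Step 1: normals.} Find the normal $\gamma_v$ of each $x_v$.
\item \textbf{Step 2: weights.} For $i=1,\dots,k+1$ in turn, and each $v=(i,j)$, solve
\begin{equation}\label{eq:W}
\nabla y_v(\widetilde\theta,\cP_v)=\gamma_v
\end{equation}
for the row $\widetilde A^{(i)}_j$. By~\eqref{eq:grad}, this is a linear system whose matrix involves only earlier layers. For $i=1$ it reads $\widetilde A^{(1)}_j=\gamma_v$.
\item \textbf{Step 3: biases.} Find the $n+1$ biases from the $n+1$ linear equations
\begin{equation}\label{eq:B}
y_o(\widetilde\theta,\cP_v,x_v)=0 .
\end{equation}
\item \textbf{Step 4: signs.} Let $\mu_v$ be the sign of $y_v(\widetilde\theta,\cP_v,x_v)$ for hidden $v$, and let $\mu_o=1$. Return $\widehat\theta=\mu\cdot\widetilde\theta$.
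\end{itemize}

\paragraph{\textup{\textbf{Unique Solvability.}}}
The conditions on the victim are the following.
\begin{description}
\item[(W)] For each $v=(i,j)$, the matrix $C^{(i-1)}_{\cP_v}$ has rank $d_{i-1}$.
\item[(B)] Given the weights of $\theta$, the equations $y_o(\theta,\cP_v,x_v)=0$ determine its biases.
\end{description}
The weight and bias systems in~\cite[Sect.~5.2]{CDG24} have these same matrices, up to nonzero row and column factors. So (W) and (B) say exactly that the solutions named there are the only ones.

Condition (W) implies the two requirements spelled out in~\cite{CDG24}: layer $i-1$ is fully active in $\cP_v$, and $d_0\ge d_{i-1}$. For the standard family, it holds for almost all weights when $d_0\ge d_1\ge\dots\ge d_k$.

\section{Idealized Hard-Label Model Extraction}\label{sec:ideal}

\subsection{Zero-Deep Neural Network Extraction}

Near a regular point the victim is affine, so Step 1 amounts to extracting a network with no hidden layer.

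\begin{lemma}\label{lem:normal}
The normal of a regular point $x$ can be found with $2d_0$ queries and $d_0-1$ searches.
\end{lemma}
\begin{proof}
We have $f_\theta(x+p)=\varGamma p$ for $\|p\|\le s$. Query all points $x\pm se_u$. The first index $u$ that gives a label $1$ is $a$, and the corresponding $p=\pm se_a$ satisfies $\gamma p=s$. This gives entry $a$ of $\gamma$. For $u\ne a$, choose $q=\pm se_u$ such that $x+q$ has label $0$. A search between $x+p$ and $x+q$ finds $t\in(0,1]$ with $(1-t)\gamma p+t\gamma q=0$. Thus $\gamma q=-s(1-t)/t$, which gives entry $u$. \qed
\end{proof}

\subsection{$k$-Deep Neural Network Extraction}

\begin{theorem}\label{thm:main}
Let $k\ge0$, let $(\cP_v)$ be an isolating family, and let $x_v$ be a regular point with pattern $\cP_v$ for each $v$. Assume \textup{(W)} and, unless the family is standard, \textup{(B)}. Then the attack returns $\widehat\theta$ such that, for a constant $c>0$,
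\[
f_{\widehat\theta}(x)=c\,f_\theta(x)\qquad\text{for all }x\in\R^{d_0}.
\]
\end{theorem}
\begin{proof}
For the standard family, (B) is supplied by Lemma~\ref{lem:bias} below.

Under $\cP_v$, the frozen output depends on $x$ only through $y_v$. Hence the nonzero vector $\nabla y_o(\theta,\cP_v)$ is a multiple of $\nabla y_v(\theta,\cP_v)$. It is also a positive multiple of $\gamma_v$. So there are numbers $\lambda_v\ne0$, with $\lambda_o>0$, such that
\[
\gamma_v=\lambda_v\nabla y_v(\theta,\cP_v).
\]

By Lemma~\ref{lem:scale}, the parameters $\lambda\cdot\theta$ satisfy~\eqref{eq:W} and~\eqref{eq:B}. They also satisfy (W) and (B), because rescaling multiplies $C^{(i-1)}_{\cP_v}$ by the invertible matrix $\Lambda_{i-1}$ and maps the solutions of the bias equations bijectively. So each system met in Steps 2 and 3 has the corresponding part of $\lambda\cdot\theta$ as its only solution. That is, $\widetilde\theta=\lambda\cdot\theta$.

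A hidden neuron $v$ is active at $x_v$, so $y_v(\widetilde\theta,\cP_v,x_v)=\lambda_v\,y_v(\theta,\cP_v,x_v)$ has the sign of $\lambda_v$. Therefore $\widehat\theta=|\lambda|\cdot\theta$, with absolute values taken entrywise. Lemma~\ref{lem:scale} gives $f_{\widehat\theta}=\lambda_of_\theta$. \qed
\end{proof}

The remaining fact is used without proof in~\cite{CDG24}.

\begin{lemma}\label{lem:bias}
If every pattern of the standard family has a regular point, then \textup{(B)} holds.
\end{lemma}
\begin{proof}
Take as biases the difference of two solutions, and take $x=0$. The frozen output then vanishes under every $\cP_v$. Let $y^{(i)}$ be the frozen values under the fully active pattern $\cP_o$, so that $y^{(0)}=0$ and $y^{(k+1)}=0$.

Fix a hidden layer $i$. With all later neurons active, the output is an affine function $\beta+\sum_jg_jh_j$ of the outputs $h_j$ of this layer. Each $g_j$ depends only on the weights, and is nonzero because $x_{(i,j)}$ is regular. The patterns $\cP_{(i,j)}$ and $\cP_o$ give
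\[
\beta+g_jy^{(i)}_j=0\quad(1\le j\le d_i),\qquad
\beta+\textstyle\sum_jg_jy^{(i)}_j=0 .
\]
Hence $(d_i-1)\beta=0$, so $\beta=0$ and $y^{(i)}=0$. Now~\eqref{eq:frozen} shows that the difference of the two solutions is zero. \qed
\end{proof}

\begin{remark}
The formulas of~\cite{CDG24} are a by-product. Take the standard family and suppose, as is done there, that every normal has a nonzero first entry. That entry is $\pm1$, so $|\lambda_{(i,j)}|=1/|A^{(i)}_jA^{(i-1)}\cdots A^{(1)}e_1|$. Writing out $\widehat\theta=|\lambda|\cdot\theta$ gives the weights in~\cite[Lemma~1]{CDG24}, and the biases and the constant $c$ stated after it.
\end{remark}

\section{The Attack with Unknown Activation Patterns}\label{sec:unknown}

The adversary cannot see the pattern of a point. Following~\cite{CDG24}, it collects $M=O(2^n)$ points, with one search each, and tries every assignment of points to neurons.

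\begin{theorem}\label{thm:list}
Suppose that $M$ collected regular points include points $x_v$ as in Theorem~\ref{thm:main} for the chosen family. Then the adversary can compute a list of at most $2^{n^2+n}$ networks, one of which computes $c\,f_\theta$ with $c>0$. It makes $O(Md_0\log(1/\epsilon))$ queries and solves at most $(n+2-d_1)\,2^{n^2+n}$ linear systems.
\end{theorem}
\begin{proof}
Find the normal $\gamma$ of every collected point $x$ by Lemma~\ref{lem:normal}. No further queries are made. Keep one point for each value of the pair $(\gamma,\gamma x)$. The pattern determines this pair, so at most $2^n$ points remain. Run Steps 2--4 on each of the at most $2^{n(n+1)}$ assignments of remaining points to neurons. Abandon a run if a system is not uniquely solvable or a sign is zero. Each run solves at most $n+1-d_1$ systems for the weights and one for the biases.

One assignment gives every $v$ a point with the pair $(\gamma_v,\gamma_vx_v)$. In that run, Step 2 is the same as in Theorem~\ref{thm:main}. Steps 3 and 4 use the point assigned to $v$ only as the argument of affine functions whose gradients are multiples of $\gamma_v$. So they also give the same result as in Theorem~\ref{thm:main}. \qed
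\end{proof}

\paragraph{\textup{\textbf{Collecting Points and Filtering Candidates.}}}
Two practical matters are supported in~\cite{CDG24} by experiments: that random sampling meets the required patterns, and that filtering singles out the right member of the list. Neither is proved there, and we do not claim them as theorems.

One can still test the list against the oracle on $m$ fresh independent random inputs. The correct network always passes. By the usual union bound~\cite{BEHW87}, the probability that some candidate with label error above $\rho$ also passes is at most $2^{n^2+n}(1-\rho)^m$.

\section{Conclusion}

The extraction result of Chen et al.\ follows from one symmetry of the frozen network. The observed normals are the gradients of the neurons in a signed rescaling of the victim. Linear algebra recovers that rescaling, and one evaluation per neuron makes it positive. The exponential cost that remains comes from finding points with the right patterns and matching them to neurons.

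\appendix

\section{The Conditions (W) and (B) Cannot Be Dropped}\label{app:conditions}

\paragraph{\textup{\textbf{Condition (W).}}}
The inequality $d_0\ge d_{i-1}$ alone is not enough. For $3/4\le t\le5/4$, consider the 4-4-1 network
\begin{align*}
F_t(x)={}&\sigma\bigl(1+t(x_3+x_1)\bigr)+\sigma\bigl(1+t(x_3-x_1)\bigr)\\
&+\sigma\bigl(1+(2-t)(x_3+x_2)\bigr)+\sigma\bigl(1+(2-t)(x_3-x_2)\bigr)-1 .
\end{align*}
For small $s$, the five points $(\pm2,0,-2,0)$, $(0,\pm2,-2,0)$ and $(0,0,-3/4,0)$ are regular and have the five standard patterns. Their normals do not depend on $t$. But $F_t(0)=3$ and $F_t(3,0,-2,0)=t$, so no two of these networks are proportional. Thus the $n+1$ points and their normals do not determine the victim.

\paragraph{\textup{\textbf{Condition (B).}}}
For $t>s$, the 1-1-1 network $\sigma(x+t)-t$ satisfies (W), and $x=0$ is a regular point that serves for both neurons. These networks have the same labels everywhere, yet no two are proportional.

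\section{Isolating Families in Deep Networks}\label{app:depth}

\begin{proposition}
If every pattern of the standard family has a regular point, then $k\le2$.
\end{proposition}
\begin{proof}
After a positive rescaling, each hidden neuron $v$ has value $1$ at $x_v$. Let $T_i(h)$ be the output as an affine function of the output $h$ of hidden layer $i$, with all later neurons active. The point $x_{(i,j)}$ gives $T_i(e_j)=0$. Hence $T_i(h)=\beta_i(1-\sum_jh_j)$, and $\beta_i\ne0$ by regularity.

If $k\ge3$, there are hidden layers $i<m$ with $\beta_i\beta_m>0$. Let $\varphi$ be the affine map from the output of layer $i$ to the values of layer $m$ before $\sigma$, with the layers in between fully active. Then $T_i=T_m\circ\varphi$. The point $x_{(i,j)}$ shows that $\varphi(e_j)$ has positive entries with sum $1$. Since $d_m\ge2$, we get $0<\varphi(e_j)_1<1$.

For $r\in\{1,2\}$, let $h\ge0$ be the output of layer $i$ at $x_{(m,r)}$. Entry $r$ of $\varphi(h)$ is $1$, and the others are at most $0$. So $T_m(\varphi(h))/\beta_m\ge0$, and therefore $T_i(h)/\beta_i\ge0$. Thus $h$ is a convex combination of $0,e_1,\dots,e_{d_i}$. For $r=1$ we have $\varphi(h)_1=1$, which forces $\varphi(0)_1\ge1$. For $r=2$ we have $\varphi(h)_1\le0$, which forces $\varphi(0)_1\le0$. This is a contradiction. \qed
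\end{proof}

\paragraph{\textup{\textbf{A Family for Every Depth.}}}
The hypotheses of Theorem~\ref{thm:main} can be met for every $k\ge1$. Take $d_0=\dots=d_k=2$, zero hidden biases, the output layer $h\mapsto h_1+h_2-1$, and
\[
A^{(1)}=\dots=A^{(k)}=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.
\]
In $\cP_{(i,j)}$, let the layers before $i$ be fully active, and let only neuron $j$ be active in each of the layers $i,\dots,k$. Let $\cP_o$ be fully active.

The matrix sends $(1+t,1-t)$ to $(1+3t,1-3t)$, and $(1,0)$ to $(2,-1)$, and $(0,1)$ to $(-1,2)$. So the inputs $(1+t,1-t)$ with $t=\pm2\cdot3^{-i}$ and $t=0$ have the required patterns, with no hidden value equal to zero. Suitable positive multiples of them lie on the decision boundary. These satisfy $\varGamma x=1$, so they are regular for small $s$. Condition (W) holds because the matrix is invertible.

For (B), define $y^{(i)}$ as in the proof of Lemma~\ref{lem:bias}. The pattern $\cP_{(i,j)}$ differs from $\cP_{(i+1,j)}$, or from $\cP_o$ if $i=k$, only at the neuron $(i,3-j)$. That neuron enters the output with coefficient $-2^{k-i-1}$ if $i<k$, and $1$ if $i=k$. Subtracting the two equations gives $y^{(i)}_{3-j}=0$. So every $y^{(i)}$ vanishes, and (B) follows as before.

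\end{document}
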